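# Polarization and the Basin of Consensus under Confirmation Bias and Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polarization model of Alvim, Amorim, Knight, Quintero and Valencia with bias factor $1-\gamma|d|$, where $d$ is a difference of opinion. The case $\gamma=1$ is their confirmation bias, and $\gamma>1$ adds the backfire effect. We solve the model in closed form on cliques with arbitrary authority weights, real-valued beliefs and continuous time. The solution yields an explicit norm $N$ on belief configurations modulo constants, computed from Esteban and Ray's alienation, which evolves exactly like the distance between two isolated agents. Consensus is reached if and only if $\gamma N<1$. In discrete time, with step size $C<1$, the exact criterion on cliques is $\gamma N_C<1$, for a norm satisfying $N\le N_C\le N/(1-C)$. If beliefs are clamped to $[0,1]$, this criterion remains sufficient, and it is necessary when the initial mean is at least $1/\gamma$ away from both ends. The same threshold applies, with high probability, to i.i.d. initial beliefs on all directed graphs whose $n$ agents each spread their attention over $\omega(\log n)$ others. Below it, strongly connected graphs reach consensus. Above it, if the initial law is a fixed law scaled by $1/\gamma$ and $\gamma$ is large enough, two camps of linear size stay at $0$ and $1$ forever.

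## 1 Introduction

People discount opinions that are far from their own, a tendency called *confirmation bias*. When the distance is large enough they may even move away from the speaker, which is called the *backfire effect*. A basic problem in opinion dynamics is to determine which societies overcome these biases and which are split by them.

Alvim et al. [1] study this problem in a multi-agent model equipped with the polarization measure of Esteban and Ray [4]. They discount a difference of opinion $d$ by the factor $1-|d|$. They prove that strongly connected societies still reach consensus, unless every initial belief is $0$ or $1$. For cliques without bias they also determine the whole trajectory and the convergence time. They leave backfire as future work.

Backfire changes the nature of the problem. With the factor $1-\gamma|d|$, agents at distance greater than $1/\gamma$ repel each other. The extreme beliefs are then no longer monotone, and the arguments of [1] rest on that monotonicity. Even in a clique, the outcome depends on the whole initial configuration, because moderate agents may or may not hold the extremes together.

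In this paper we determine that dependence for cliques. The key quantity is the *alienation* of an agent, her average distance to the rest of the society. In [1] it enters only the measurement of polarization. We show that it also drives the dynamics: in a clique, all alienations are updated by one common quadratic polynomial.

**Main Contributions.**

1. For weighted cliques with real-valued beliefs in continuous time, we give every trajectory in closed form, for every $\gamma>0$ (Th. 1).
2. In that setting we construct an explicit polarization measure $N$ satisfying $\dot N=-N(1-\gamma N)$. Consensus is reached exactly when $\gamma N<1$ (Th. 2).
3. For cliques with real-valued beliefs in discrete time, the basin of consensus is convex and closed under reducing the spread of beliefs. This holds for every odd $C^1$ response with slope at most $1$ that is concave on $[0,\infty)$ (Th. 3). For the factor $1-\gamma|d|$, the basin is a ball of a norm $N_C$ with $N\le N_C\le N/(1-C)$ (Th. 4).
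4. For cliques with beliefs clamped to $[0,1]$, the condition $\gamma N_C<1$ implies consensus. The converse holds if the initial mean lies in $[1/\gamma,1-1/\gamma]$ (Th. 5).
5. For i.i.d. initial beliefs, the threshold carries over to all directed graphs of superlogarithmic effective in-degree, with no symmetry or expansion assumption. Above the threshold we prove permanent polarization when the initial law is a fixed law scaled by $1/\gamma$ and $\gamma$ is large (Th. 6).

Section 2 reviews related work, Section 3 defines the model, and Section 4 gives examples. Sections 5 and 6 contain the results. Three auxiliary lemmas are proved in Appendix A.

## 2 Related Work

**Confirmation bias.** The journal version [2] of [1] finds the consensus value for regular symmetric graphs. The later paper [3] proves consensus on strongly connected graphs for all continuous biases that are receptive but resistant. It also uses the clamp to $[0,1]$ that we adopt, and shows by example that backfire can prevent consensus. The convergence theorems in these papers require every interaction to be non-repulsive.

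**Backfire.** Flache and Macy [5] study by simulation a model whose weights, for one issue and immediate adaptation, are our factor with $\gamma=2$. They use asynchronous updates and a different boundary rule. See [6] for a survey of this family of models.

For another backfire model, Chen et al. [7] give sufficient conditions for consensus and for polarization, which leave a gap for general configurations. Cornacchia, Singer and Abbe [8] prove that a random pairwise attraction-repulsion process ends in consensus or full polarization. They conjecture a threshold between the two outcomes and estimate it numerically. Their process differs from ours, so we do not settle their conjecture. Sabin-Miller and Abrams [9] use a cubic response, which is among the responses allowed in Th. 3. We know of no earlier description of the basin of consensus for the factor $1-\gamma|d|$ with $\gamma>1$.

**Exactly solvable systems.** Known solvable many-agent systems include identical sinusoidally coupled oscillators [10] and the continuous-time model of structural balance [11]. Two works are technically closer to Th. 1.

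- After a term common to all gaps is removed, the equations for the gaps between consecutive beliefs become the Lotka–Volterra system solved by Kouloukas, Quispel and Vanhaecke [12]. For finite societies, the *ratios* of the gaps in Eq. (9) can therefore be recovered from their Prop. 2.6.
- The change of time in Th. 1 follows the method of Sarria and Saxton for the generalized Proudman–Johnson equation [13].

What we add is the connection with belief dynamics, the common scale factor that decides consensus, and the geometry of the basin.

**Majorization.** The order on configurations that we use is the classical convex order [14]. Following a process through its curve of partial sums is in the spirit of Lovász and Simonovits [15].

## 3 Background: The Model

### 3.1 Static elements of the model

- A *society* is a finite set $\mathcal A$ of agents with positive weights $w_i$ that sum to $1$. We write $\mathbb E$ for the weighted average over agents.
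- A *belief configuration* is a function $B:\mathcal A\to\mathbb R$.
- Its *mean* is $m=\mathbb EB$, its *variance* is $V=\mathbb E(B-m)^2$, its *radius* is $r=\sup|B-m|$, and its *diameter* is $D=\sup B-\inf B$. Note that $r\le D\le 2r$.

For cliques we also allow $(\mathcal A,w)$ to be any probability space. In that case $B\in L^\infty$, and suprema and infima are essential. Every compactly supported law can thus be regarded as a configuration.

**Definition 1 (Alienation).** The *alienation* of the belief value $y$ is $a_B(y)=\mathbb E|y-B|$.

The function $a_B$ is convex, with $a_B'(y)=\mathbb E\operatorname{sgn}(y-B)$ almost everywhere. It satisfies $a_B(y)\ge|y-m|$, with equality if $y\le\inf B$ or $y\ge\sup B$. Hence

$$a_B\le r\ \text{ on }[m-r,m+r],\qquad \sup a_B(B)=r. \tag{1}$$

If the values $y_k$ have frequencies $\pi_k$, the *Esteban-Ray measure* is $\rho=K\sum_k\pi_k^{1+\alpha}a_B(y_k)$, for constants $K,\alpha>0$. For $n$ agents of equal weight, $2Kn^{-2-\alpha}D\le\rho\le KD$, so $\rho\to0$ exactly when $D\to0$. In [1] beliefs are first grouped into bins. We state our results in terms of $D$, so that they do not depend on a choice of bins.

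### 3.2 Dynamic elements of the model

- An *influence graph* specifies the influence $\mathcal I_{j,i}\ge0$ of $j$ on $i$. We assume that every agent receives some influence, and set $W_{ij}=\mathcal I_{j,i}/\sum_k\mathcal I_{k,i}$.
- The *step size* is a constant $C\in(0,1)$.
- The *response* of strength $\gamma>0$ is $\phi_\gamma(d)=d\,(1-\gamma|d|)$.

**Definition 2 (Update Functions).** The *free update* is

$$B_i^{t+1}=B_i^t+C\sum_jW_{ij}\,\phi_\gamma(B_j^t-B_i^t). \tag{2}$$

The *clamped update* acts on beliefs in $[0,1]$, and applies $[x]=\min(1,\max(0,x))$ to the right-hand side of (2). The *flow* is the continuous-time version $\dot B_i=\sum_jW_{ij}\phi_\gamma(B_j-B_i)$ of the free update.

If $\gamma=1$ and every agent receives total influence $Cn$, as in a $C$-clique, then (2) is the confirmation-bias update of [1].

A trajectory *reaches consensus* if it exists for all times and $D\to0$. The *basin of consensus* is the set of initial configurations for which this happens. Once $\gamma D\le1$, the update (2) is a convex combination of beliefs. The ranges of beliefs are nested from then on, so consensus implies a common limit.

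**Definition 3 (Clique Influence).** An influence graph is a *clique* if $W_{ij}=w_j$ for all $i,j$.

Unequal weights $w_j$ model authority bias. In a clique, an agent with belief $y$ feels the force

$$F_B(y)=\mathbb E\,\phi_\gamma(B-y)=m-y+\gamma\,Q_B(y),\qquad Q_B(y)=\mathbb E\big[(y-B)|y-B|\big]. \tag{3}$$

The free update is $\Phi(B)=B+C\,F_B(B)$, and the flow is $\dot B=F_B(B)$. The map $B\mapsto Q_B(B)$ is locally Lipschitz on $L^\infty$, so the flow has unique maximal solutions. This map is also positively homogeneous of degree two, and

$$Q_B'=2a_B,\qquad \mathbb E\,Q_B(B)=0,\qquad Q_B(\sup B)-Q_B(\inf B)\le D^2. \tag{4}$$

The last inequality holds because its left side equals $\mathbb E[(\sup B-B)^2+(B-\inf B)^2]$. By the middle identity, both $\Phi$ and the flow conserve the mean.

## 4 Motivating Examples

**Example 1 (Two camps).** Suppose a clique holds only two belief values, at distance $d$. Whatever the weights of the camps, the free update and the flow give, respectively,

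$$d\mapsto d\,(1-C+C\gamma d),\qquad \dot d=-d\,(1-\gamma d).$$

We call this the *two-agent law*. Consensus is reached exactly when $\gamma d<1$.

**Example 2 (A mediator).** For three equal agents at $m-y$, $m$ and $m+y$, the flow gives $\dot y=-y+\frac53\gamma y^2$. So consensus is reached exactly when $\gamma D<6/5$. For $1<\gamma D<6/5$ the outer agents repel each other, but the middle agent reconciles them.

**Example 3 (Esteban-Ray polarization does not predict the outcome).** Take $\gamma=2$ and the clamped update on a clique. Measure polarization as in [1], with five equal bins, $\alpha=1.6$ and $K=1000$. Two equal camps at $0.275$ and $0.725$ have $\rho\approx66$, and they reach consensus. Beliefs spread uniformly over $[0.1,0.9]$ have only $\rho\approx23$. Yet Example 4 evaluates $\gamma N\approx1.008$ for this society, so by Th. 4 and Th. 5 it never reaches consensus, whatever the step size.

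## 5 Consensus under Clique Influence

Throughout this section the influence graph is a clique.

### 5.1 Alienation and the Exact Solution

Our starting point is that all agents update their alienation by the same polynomial.

**Proposition 1 (Alienation Law).** The map $T(y)=y+CF_B(y)$ is increasing, and

$$a_{\Phi(B)}(T(y))=(1-C)\,a_B(y)+C\gamma\,\big(a_B(y)^2+V\big).$$

Moreover, $r(\Phi(B))=(1-C)r+C\gamma(r^2+V)$ and $D(\Phi(B))\le D\,(1-C+C\gamma D)$.

*Proof.* Write $a=a_B$ and $Q=Q_B$. By (3) and (4), $T(y)=Cm+(1-C)y+C\gamma Q(y)$ with $Q$ nondecreasing. Hence $T$ is increasing, and

$$\mathbb E|T(y)-T(B)|=(1-C)a(y)+C\gamma G(y),\qquad\text{where } G(y)=\mathbb E|Q(y)-Q(B)|.$$

The function $G$ is locally Lipschitz, and $G'=Q'a'=2aa'$ almost everywhere. So $G-a^2$ is constant. For $y\ge\sup B$ we have $G(y)=Q(y)=(y-m)^2+V=a(y)^2+V$, so the constant is $V$. The last two claims follow from (1) and (4). ∎

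In continuous time a common quadratic law is a Riccati equation, whose solutions are related by Möbius transformations. This suggests the following definition.

**Definition 4 (Effective Distance).** For a non-constant configuration $B$ and $0\le\eta<1/r$, let

$$\Psi(\eta)=\int_{-r}^{r}\left(\frac{\eta}{1-\eta\,a_B(m+z)}-\frac{\eta}{1-\eta|z|}\right)dz .$$

The *effective distance* of $B$ is

$$N(B)=\left(\int_0^{1/r}e^{-\Psi(\eta)}\,d\eta\right)^{-1}. \tag{5}$$

If $B$ is constant we set $N(B)=0$.

The integrand defining $\Psi$ vanishes when $m+z\notin(\inf B,\sup B)$. Since $a_B(m+z)\ge|z|$, we have $\Psi\ge0$ and $\Psi'\ge0$. A change of variables gives $N(cB+c')=|c|N(B)$ for all real $c,c'$. Note that $N$ does not depend on $\gamma$.

**Theorem 1 (Exact Solution).** Let $B$ be non-constant. For $0\le\eta<1/r$ and $|y-m|\le r$, define

$$\tau(\eta)=\int_0^\eta e^{-\Psi},\qquad M_\eta(y)=e^{\Psi(\eta)}\;\mathbb E\int_B^y\frac{dz}{(1-\eta\,a_B(z))^2},\qquad U(\tau(\eta))=M_\eta(B).$$

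1. On $[0,1/N(B))$, the function $U$ solves $dU/d\tau=Q_U(U)$ with $U(0)=B-m$. Moreover, $r(U(\tau))\to\infty$ as $\tau\uparrow1/N(B)$.
2. For every $\gamma>0$, the maximal solution of the flow starting from $B$ is

$$B(t)=m+e^{-t}\,U\big(\gamma(1-e^{-t})\big),\qquad\text{for those } t\ge 0\text{ with }\gamma(1-e^{-t})<1/N(B). \tag{6}$$

*Proof.* We may assume $m=0$. Write $a=a_B$, $\lambda=e^{\Psi(\eta)}$ and $Y=M_\eta(B)$. By antisymmetry $\mathbb EY=0$. The map $M_\eta$ is increasing, with $\partial_yM_\eta=\lambda(1-\eta a)^{-2}$.

We first claim that, for $|y|\le r$,

$$a_Y(M_\eta(y))=\lambda\left(\frac{a(y)}{1-\eta a(y)}+\frac{\Psi'(\eta)}2\right). \tag{7}$$

Both sides are Lipschitz in $y$. Since $M_\eta$ preserves order, both have derivative $\lambda a'(1-\eta a)^{-2}$ almost everywhere. So they differ by a constant. To find it, add the values at $y=r$ and $y=-r$. On the left we get

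$$M_\eta(r)-M_\eta(-r)=\lambda\int_{-r}^r(1-\eta a)^{-2}dz .$$

On the right we get $\lambda\big(2r/(1-\eta r)+\Psi'(\eta)\big)$. These agree, because differentiating the definition of $\Psi$ gives

$$\Psi'(\eta)=\int_{-r}^r(1-\eta a)^{-2}dz-\frac{2r}{1-\eta r}.$$

This proves (7).

Now regard $\eta$ as a function of $\tau$, so that $d\eta/d\tau=\lambda$. By (7) and (4),

$$\partial_\tau\partial_yM_\eta=\lambda\Big(\Psi'+\frac{2a}{1-\eta a}\Big)\partial_yM_\eta=2a_Y(M_\eta)\,\partial_yM_\eta=\partial_y\big[Q_Y(M_\eta)\big].$$

Thus $\partial_\tau M_\eta(y)-Q_Y(M_\eta(y))$ does not depend on $y$. Its average at $y=B$ is zero, since $\mathbb EY=0$ for all $\tau$ and $\mathbb EQ_Y(Y)=0$. Therefore

$$\partial_\tau M_\eta(y)=Q_Y(M_\eta(y)). \tag{8}$$

As $M_0(y)=y$, the function $U$ solves the stated problem. By (5), $\tau$ ranges over $[0,1/N(B))$. By (1), (7), $\lambda\ge1$ and $\Psi'\ge0$, we have $r(Y)\ge r/(1-\eta r)$, which tends to infinity as $\eta\uparrow1/r$. This proves part 1.

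For part 2, differentiate (6) and use the homogeneity of $Q$:

$$\dot B(t)=m-B(t)+\gamma e^{-2t}Q_U(U)=F_{B(t)}(B(t)).$$

Maximality follows from the blow-up in part 1. ∎

For a finite society the formulas simplify. Let $b_1<\dots<b_k$ be the belief values and $a_j=a_B(b_j)$. Let $s_j=2w\{B\le b_j\}-1$ and $s_0=-1$. On $[b_j,b_{j+1}]$ the function $a_B$ is affine with slope $s_j$. Integration gives

$$M_\eta(b_{j+1})-M_\eta(b_j)=\frac{e^{\Psi(\eta)}\,(b_{j+1}-b_j)}{(1-\eta a_j)(1-\eta a_{j+1})},\qquad e^{-\Psi(\eta)}=\prod_{j=1}^k(1-\eta a_j)^{\frac1{s_{j-1}}-\frac1{s_j}} . \tag{9}$$

If some $s_j$ is zero, the two terms $\pm1/s_j$ are omitted and the product is multiplied by $\exp\!\big(-\eta(b_{j+1}-b_j)/(1-\eta a_j)\big)$.

**Example 4 (Values of $N$).** Consider three equal agents with consecutive gaps $g$ and $h$, where $0<g\le h$. The exponents in (9) are $2,-6,2$, and the substitution $v=\eta/(1-\eta a_2)$ gives

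$$N=\frac{10\,h^3}{10h^2-5gh+g^2}.$$

For $g=h$ this is $5D/6$, in agreement with Example 2.

For beliefs uniform on $[-\frac12,\frac12]$ we have $a_B(z)=\frac14+z^2$ on that interval. The substitution $\eta=4x^2/(1+x^2)$ then shows that every uniform configuration has $N=D/\Gamma_*$, where

$$\Gamma_*=\int_0^1\frac{8x\,dx}{(1+x)^{2+2x}(1-x)^{2-2x}} .$$

Numerical quadrature gives $\Gamma_*\approx1.588$.

### 5.2 The Two-Agent Law

Theorem 1 identifies $1/N$ as a blow-up time. By scaling, this turns the whole society into a pair of agents at distance $N$.

**Theorem 2 (Two-Agent Law).** We have $r\le N\le D$. For every $\gamma>0$, along the flow,

$$\frac{dN}{dt}=-N\,(1-\gamma N). \tag{10}$$

Consequently, if $N_0=N(B(0))>0$:

1. If $\gamma N_0<1$, all beliefs converge to $m$. The effective distance reaches $\epsilon\in(0,N_0)$ at time $\ln\frac{N_0(1-\gamma\epsilon)}{\epsilon(1-\gamma N_0)}$.
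2. If $\gamma N_0=1$, then $1/\gamma\le D\le2/\gamma$ at all times.
3. If $\gamma N_0>1$, the diameter tends to infinity at the finite time $\ln\frac{\gamma N_0}{\gamma N_0-1}$.

Moreover, $N$ is the only positively homogeneous function that satisfies (10) and lies between two positive multiples of $D$.

*Proof.* Since $\Psi\ge0$, Eq. (5) gives $N\ge r$. By (8) and (4), $\frac{d}{d\tau}D(U)\le D(U)^2$. So $U$ cannot blow up before time $1/D$, which gives $N\le D$.

The equation for $U$ is autonomous, and $1/N$ is its remaining lifetime. Hence

$$1/N(U(\tau))=1/N_0-\tau. \tag{11}$$

Substituting into (6) yields

$$N(B(t))=\frac{N_0}{\gamma N_0+(1-\gamma N_0)e^t}.$$

This solves (10). Together with $N\le D\le2N$, it gives the three cases.

Let $R$ be another function with the stated properties. By (10), consensus is reached exactly when $\gamma R<1$. So the sets $\{R<1/\gamma\}$ and $\{N<1/\gamma\}$ coincide, and homogeneity gives $R=N$. ∎

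**Example 5 (Who secedes).** Consider a finite society with $\gamma N_0=1$ whose maximal agents are farther from the mean than its minimal agents. Then $a_k=r$ and $a_j<r$ for $j<k$. As $t\to\infty$ we have $\eta\uparrow1/r$, so by (9) all gaps become negligible compared with the last one. Since $D$ stays in $[1/\gamma,2/\gamma]$, the maximal agents remain apart while the differences among all other agents tend to zero.

### 5.3 The Shape of the Basin

We now turn to discrete time. Let $B^*:(0,1)\to\mathbb R$ be the nondecreasing quantile function of $B$.

**Definition 5 (Spread).** For $0\le p\le1$ let

$$L_B(p)=\int_p^1(B^*(u)-m)\,du=\int_p^1\!\!\int_0^p\big(B^*(u)-B^*(v)\big)\,dv\,du .$$

We say that $B$ is *less spread* than $B'$, written $B\preceq B'$, if $L_B\le L_{B'}$.

For agents of equal weight, this is majorization of the centered belief vectors.

**Lemma 1 (Properties of Spread).**

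1. The map $B\mapsto L_B(p)$ is convex and positively homogeneous.
2. If $f$ and $g-f$ are nondecreasing on $[\inf B,\sup B]$, then $f(B)\preceq g(B)$.
3. $\sup B-m=\lim_{p\to1}L_B(p)/(1-p)$ and $m-\inf B=\lim_{p\to0}L_B(p)/p$.
4. If $B\preceq B'$, then $N(B)\le N(B')$.

*Proof.* Part 1 holds because $L_B(p)$ is the supremum of $\mathbb E[(B-m)\chi]$ over functions $0\le\chi\le1$ with $\mathbb E\chi=1-p$. Part 2 follows from the double integral in Def. 5, and part 3 from the single integral.

For part 4, center both configurations. Then

$$a_B(z)=z+2\,\mathbb E(B-z)_+=z+2\max_p\big(L_B(p)-(1-p)z\big),$$

so $a_B\le a_{B'}$. Also $r(B)\le r(B')$ by part 3. Thus passing from $B$ to $B'$ can only increase $\Psi$ and shorten the range of integration in (5). ∎

The next theorem does not need the exact solution, and it covers a much wider class of biases.

**Theorem 3 (Convex Basin).** Let $\phi:\mathbb R\to\mathbb R$ be odd and $C^1$, concave on $[0,\infty)$, with $\phi'(0)\le1$. Let $\Phi$ be the free clique update with $\phi$ in place of $\phi_\gamma$. For all configurations $X,Y,Z$ and all $\theta\in[0,1]$,

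$$L_Z\le\theta L_X+(1-\theta)L_Y\quad\Longrightarrow\quad L_{\Phi(Z)}\le\theta L_{\Phi(X)}+(1-\theta)L_{\Phi(Y)}. \tag{12}$$

The basin of consensus is convex. If it contains $X$, it contains every $Z\preceq X$.

*Proof.* Since $\phi'\le1$, the map $y\mapsto y+C\,\mathbb E\phi(B-y)$ is increasing, so $\Phi$ preserves the order of the agents. Since $\phi$ is odd, the mean is conserved, and interactions among the quantiles above $p$ cancel in $L_{\Phi(B)}(p)$. Therefore

$$L_{\Phi(B)}(p)=J(B^*),\qquad\text{where } J(f)=\int_p^1\!\!\int_0^p\psi\big(f(u)-f(v)\big)\,dv\,du$$

and $\psi(d)=d-C\phi(d)$. The function $\psi$ is increasing and convex on $[0,\infty)$. So $J$ is convex on bounded nondecreasing functions.

We next show that $J$ is monotone for $\preceq$. Let $f\preceq g$ be bounded and nondecreasing. We may assume that both have mean zero. By the convexity of $\psi$, we have $J(g)-J(f)\ge\int_0^1G\,(g-f)$, where

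$$G(u)=\begin{cases}-\int_p^1\psi'(f(v)-f(u))\,dv,&u\le p,\\[2pt] \phantom{-}\int_0^p\psi'(f(u)-f(v))\,dv,&u>p.\end{cases}$$

The function $G$ is nondecreasing on each piece, nonpositive on the first and nonnegative on the second. So $G$ is bounded and nondecreasing. Almost everywhere, it is thus a constant plus a nonnegative mixture of indicators of intervals $(q,1)$. The constant contributes zero to $\int G(g-f)$, and each indicator contributes $L_g(q)-L_f(q)\ge0$. Hence $J(f)\le J(g)$.

The hypothesis of (12) says that $Z^*\preceq\theta X^*+(1-\theta)Y^*$. Monotonicity and convexity of $J$ give its conclusion. Iterating (12) and applying Lem. 1(3), we obtain

$$D(\Phi^t(Z))\le\theta D(\Phi^t(X))+(1-\theta)D(\Phi^t(Y)).$$

The choice $Z=\theta X+(1-\theta)Y$ is allowed by Lem. 1(1) and gives convexity. The choice $\theta=1$ gives the last claim. ∎

We return to the response $\phi_\gamma$. A *norm modulo constants* is a seminorm that vanishes exactly on constant configurations.

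**Theorem 4 (Criterion in Discrete Time).** For each $C\in(0,1)$ there is a norm modulo constants $N_C$, with $r\le N_C\le D$, that depends only on the law of the configuration and is monotone for $\preceq$. It has the following properties, for every $\gamma>0$.

1. The free update reaches consensus from $B$ if and only if $\gamma N_C(B)<1$.
2. With $\ell=N_C(B)$,
$$N_C(\Phi(B))\le\ell(1-C+C\gamma\ell)\ \text{ if }\gamma\ell\le1,\qquad N_C(\Phi(B))\ge\ell(1-C+C\gamma\ell)\ \text{ if }\gamma\ell\ge1.$$
In particular, $D\to0$ geometrically if $\gamma\ell<1$, and $D\to\infty$ if $\gamma\ell>1$.
3. $N_C$ is nondecreasing in $C$, and
$$N\le N_C\le\frac N{1-C}.$$
Hence $N=\lim_{C\to0}N_C$ is also a norm modulo constants.

*Proof.* Multiplying all beliefs by $\gamma$ turns the update of strength $\gamma$ into that of strength $1$. So we take $\gamma=1$, and let $\mathcal K$ be the basin of consensus.

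*Part 1.* By Prop. 1, $\{D<1\}\subseteq\mathcal K\subseteq\{r<1\}$. Thus $\mathcal K=\bigcup_t\Phi^{-t}\{D<1\}$ is open. It is symmetric because $\Phi$ is odd, and convex by Th. 3. Its gauge

$$N_C(B)=\inf\{c>0:B/c\in\mathcal K\}$$

is therefore a seminorm with $\mathcal K=\{N_C<1\}$ and $r\le N_C\le D$. Membership in $\mathcal K$ depends only on the law, and monotonicity follows from Th. 3.

*Part 2.* We may assume $m=0$ and $\ell>0$. Write $B=\ell Y$, so that $N_C(Y)=1$. Since $Y\notin\mathcal K$, also $\Phi(Y)\notin\mathcal K$. On the other hand, $\Phi(Y)$ is the limit of the points $\Phi(cY)\in\mathcal K$ as $c\uparrow1$. Hence $N_C(\Phi(Y))=1$.

The function $f(x)=N_C\big((1-C)Y+xC\,Q_Y(Y)\big)$ is convex, with $f(0)=1-C$ and $f(1)=1$. So $f(x)\le1-C+Cx$ on $[0,1]$, and $f(x)\ge1-C+Cx$ for $x\ge1$. Finally, $N_C(\Phi(B))=\ell f(\ell)$ by homogeneity.

*Part 3.* Suppose $\ell=N_C(B)<1$ and $0<h\le C$. The configuration $B+hF_B(B)$ equals $(1-h/C)B+(h/C)\Phi(B)$. By part 2,

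$$N_C\big(B+hF_B(B)\big)\le\ell\,(1-h+h\ell).$$

Iterating, the update with step size $h$ reaches consensus from $B$. By homogeneity, $N_h\le N_C$.

Letting $h\to0$ in the same inequality shows that, along the flow, the locally Lipschitz function $\ell(t)=N_C(B(t))$ has upper right derivative at most $-\ell(1-\ell)$ while $\ell<1$. So the flow reaches consensus, and $N(B)<1$ by Th. 2. By homogeneity, $N\le N_C$.

For the upper bound, suppose $m=0$ and $0<N(B)<1-C$. Put $h=C/(1-C)$, so that $hN(B)<C$ and $\Phi(B)=(1-C)\big(B+hQ_B(B)\big)$. In Th. 1 choose $\eta$ with $\tau(\eta)=h$. Since $\Psi\ge0$ we have $\eta\ge h$, and

$$\partial_yM_\eta\ge(1-\eta a_B)^{-2}\ge1+2ha_B=\partial_y\big(y+hQ_B(y)\big).$$

By Lem. 1(2), $B+hQ_B(B)\preceq U(h)$. Lem. 1(4) and (11) then give

$$N(\Phi(B))\le\frac{1-C}{1-hN(B)}\,N(B).$$

The factor is less than $1$, and it decreases when $N(B)$ does. Hence $N(\Phi^t(B))\to0$, so $N_C(B)<1$. By homogeneity, $N_C\le N/(1-C)$. ∎

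Recall from [1] that a graph is *balanced* if each agent exerts as much influence as she receives.

**Corollary 1 (Balanced Influence).** Consider $n$ agents of equal weight with $\gamma N_C(B^0)<1$. Between consecutive free clique updates, insert finitely many unbiased updates of [1] on arbitrary balanced graphs. Then all beliefs still converge to the initial mean.

*Proof.* An unbiased update on a balanced graph applies a doubly stochastic matrix. By Birkhoff's theorem, this matrix is a convex combination of permutation matrices. So it preserves the mean and does not increase $N_C$. Now apply Th. 4(2). ∎

### 5.4 Bounded Beliefs

The clamp does not conserve the mean, and an agent who reaches $0$ or $1$ may later be drawn back. The criterion survives in the following form.

**Theorem 5 (Criterion with Clamping).** Let $B^t$ be a clamped trajectory on a clique.

1. If $\gamma N_C(B^0)<1$, then consensus is reached.
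2. If $\gamma N_C(B^0)\ge1$ and $1/\gamma\le m(B^0)\le1-1/\gamma$, then $D(B^t)\ge1/\gamma$ for all $t$.

*Proof.* By Lem. 1(2), $[Y]\preceq Y$ for every configuration $Y$. So clamping does not increase $N_C$, and part 1 follows from Th. 4(2).

For part 2, let $\mathcal Z$ be the set of configurations in $[0,1]$ satisfying

$$\big(\sup B=1\text{ and }m\le1-1/\gamma\big)\quad\text{or}\quad\big(\inf B=0\text{ and }m\ge1/\gamma\big).$$

On $\mathcal Z$ we have $D\ge1/\gamma$.

We claim that if $\sup Y\ge1$ and $m(Y)\le1-1/\gamma$, then $[Y]\in\mathcal Z$. Indeed, $\sup[Y]=1$, so this is clear unless $m([Y])>1-1/\gamma$. In that case the clamp raised some beliefs. Then $\inf[Y]=0$, and $m([Y])>1-1/\gamma\ge1/\gamma$. The mirror image of the claim holds by symmetry.

The set $\mathcal Z$ is invariant. To see this, suppose $\sup B=1$ and $m\le1-1/\gamma$. Then

$$F_B(1)=-(1-m)+\gamma\,\mathbb E(1-B)^2\ge(1-m)\big(\gamma(1-m)-1\big)\ge0 .$$

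So the claim applies to $Y=\Phi(B)$. The other case is symmetric.

Until the clamp first changes the configuration, the trajectory is free. During that time the mean is constant, and $D\ge N_C\ge1/\gamma$. If the clamp ever acts, the claim or its mirror image shows that the trajectory enters $\mathcal Z$. ∎

The condition on the mean in part 2 requires $\gamma\ge2$. For every such $\gamma$, it covers all configurations with mean $1/2$.

## 6 Large Influence Graphs

We now show that the clique threshold also governs graphs that may be directed, sparse and far from balanced, when the initial beliefs are independent.

**Definition 6 (Diffuse Influence).** A sequence of influence graphs on $n\to\infty$ agents is *diffuse* if $\sigma_n^2=\max_i\sum_jW_{ij}^2$ satisfies $\sigma_n^2\log n\to0$.

For example, it suffices that each agent listens equally to $\omega(\log n)$ others. In this section we use the clamped update, with $\gamma$ and $C$ fixed as $n$ grows. The initial beliefs are independent, with a fixed law $\nu$ on $[0,1]$. *With high probability* (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

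Let $H_t$ be the clamped clique trajectory on the society $([0,1],\nu)$ that starts from $H_0(y)=y$. That is,

$$H_{t+1}(y)=\Big[H_t(y)+C\!\int\phi_\gamma\big(H_t(z)-H_t(y)\big)\,\nu(dz)\Big].$$

The first lemma is a standard mean-field estimate.

**Lemma 2 (Tracking).** On diffuse graphs, for fixed $t$ and $\delta>0$, w.h.p. $|B_i^t-H_t(B_i^0)|\le\delta$ for all $i$.

Tracking holds only over bounded times. To prove permanent polarization, we show that the clique reaches a state that sustains itself on every diffuse graph. Define the *energy*

$$\mathcal E_\gamma(B)=\tfrac12\,\mathbb E\Big[\tfrac12(B-\tilde B)^2-\tfrac\gamma3|B-\tilde B|^3\Big],$$

where $\tilde B$ is the belief of a second, independently chosen agent.

**Lemma 3 (Low Energy Fills Both Ends).** Let $\gamma\ge2$. If a clamped clique trajectory has $\mathcal E_\gamma\le-1/\gamma$ at some time, then at all sufficiently late times each of the beliefs $0$ and $1$ has weight at least $2/\gamma^2$.

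**Lemma 4 (Reaching Low Energy).** Let $c\in(0,1)$, and let $\xi$ be a configuration with mean zero and $N_C(\xi)>1$. For all sufficiently large $\gamma$, the clamped clique trajectory from $c+\xi/\gamma$ has $\mathcal E_\gamma\le-1/\gamma$ at some time.

**Theorem 6 (Threshold on Diffuse Graphs).** The following hold on every diffuse sequence of influence graphs.

1. Suppose $\gamma N_C(\nu)<1$. For each $\epsilon>0$ there is a time $t_0$, independent of the graphs, such that w.h.p. $D(B^t)\le\epsilon$ for all $t\ge t_0$. If the graphs are strongly connected, consensus is reached w.h.p.
2. Suppose $\gamma N_C(\nu)\ge1$ and the mean of $\nu$ lies in $[1/\gamma,1-1/\gamma]$. For each fixed $t_1$ and $\epsilon>0$, w.h.p. $D(B^t)\ge1/\gamma-\epsilon$ for all $t\le t_1$.
3. Let $c\in(0,1)$, and let $\xi$ be a bounded random variable with mean zero and $N_C(\xi)>1$. Let $\nu$ be the law of $c+\xi/\gamma$, so that $\gamma N_C(\nu)=N_C(\xi)$. There is $\gamma_0=\gamma_0(\xi,c,C)$ such that, for every $\gamma\ge\gamma_0$, w.h.p. at least $n/\gamma^2$ agents hold belief $0$ and at least $n/\gamma^2$ agents hold belief $1$ at **all** times after some $t_0$. The time $t_0$ is independent of the graphs.

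*Proof.* *Part 1.* We may assume $\epsilon<1/\gamma$. By Th. 5, $D(H_{t_0})\le\epsilon/2$ for some $t_0$. By Lem. 2, w.h.p. $D(B^{t_0})\le\epsilon$. From then on, each update multiplies the belief vector by a stochastic matrix, so $D$ never increases.

These matrices have diagonal entries at least $1-C$ and off-diagonal entries at least $C(1-\gamma\epsilon)W_{ij}$. If the graph is strongly connected, any product of $n-1$ consecutive matrices has all entries bounded below by a positive number independent of time. Each such product contracts $D$ by a fixed factor, so $D\to0$.

*Part 2.* By Th. 5, $D(H_t)\ge1/\gamma$ for all $t$. For each $t\le t_1$, w.h.p. the independent values $H_t(B_i^0)$ come within $\epsilon/4$ of both $\sup H_t$ and $\inf H_t$. Apply Lem. 2 with $\delta=\epsilon/4$.

*Part 3.* Take $\gamma_0\ge2$ large enough for Lem. 4. By Lem. 3 there is $t_0$ such that $H_{t_0}$ takes each of the values $0$ and $1$ with probability at least $2/\gamma^2$. For $b\in\{0,1\}$ let $S_b=\{i:H_{t_0}(B_i^0)=b\}$. By Hoeffding's inequality (13) and a union bound, w.h.p.

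$$|S_b|\ge n/\gamma^2\quad\text{and}\quad\sum_{j\in S_b}W_{ij}\ge1/\gamma^2\qquad\text{for all }i\text{ and }b.$$

Choose $\delta\in(0,1/\gamma)$ so small that

$$C\left(\frac{\gamma(1-2\delta)^2-1}{\gamma^2}-\frac1{4\gamma}\right)\ge\delta .$$

This is possible because at $\delta=0$ the left side is at least $C/(4\gamma)$. By Lem. 2, w.h.p. at time $t_0$ beliefs are at most $\delta$ on $S_0$ and at least $1-\delta$ on $S_1$.

Suppose these bounds hold at some time $t$, and let $i\in S_1$.

- Each $j\in S_0$ contributes $\phi_\gamma(B_j^t-B_i^t)\ge\gamma(1-2\delta)^2-1>0$.
- Every other $j$ has $B_j^t-B_i^t\le\delta<1/\gamma$, and so contributes at least $-1/(4\gamma)$.

The correction to the belief of $i$ is therefore at least $\delta$, and $B_i^{t+1}=1$. Symmetrically, $B^{t+1}=0$ on $S_0$. By induction, this holds at all times after $t_0$. ∎

In part 3, the Esteban-Ray polarization stays above a positive constant that is independent of $n$. By Th. 4(3), the conditions on $N_C$ can be checked with formula (5): $\gamma N(\nu)<1-C$ suffices for part 1, and $N(\xi)>1$ suffices for part 3.

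## 7 Conclusions

On cliques with real-valued beliefs in continuous time, the bias introduced in [1] is exactly solvable, together with its extension to backfire. One explicit norm of the initial beliefs, built from Esteban-Ray alienation, decides whether polarization disappears. In discrete time the basin of consensus is still a norm ball, and the explicit norm determines it up to the factor $1-C$. Under the hypotheses of Th. 5 and Th. 6, the same threshold applies to bounded beliefs and to large directed graphs.

Three questions remain open. We have no closed formula for $N_C$ at a fixed step size. For clamped beliefs with $\gamma<2$, or with mean near an end of the scale, we have shown only that the criterion is sufficient. Finally, we do not know whether the permanent polarization of Th. 6(3) extends to moderate $\gamma$ on all diffuse graphs.

## References

1. M. S. Alvim, B. Amorim, S. Knight, S. Quintero, F. Valencia. Polarization and belief convergence of agents in strongly-connected influence graphs. arXiv:2012.02703 (2020).
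2. M. S. Alvim, B. Amorim, S. Knight, S. Quintero, F. Valencia. A formal model for polarization under confirmation bias in social networks. *Logical Methods in Computer Science* 19(1) (2023). arXiv:2112.09542.
3. M. S. Alvim, A. Gaspar da Silva, S. Knight, F. Valencia. A multi-agent model for opinion evolution under cognitive biases. arXiv:2402.17615 (2024).
4. J.-M. Esteban, D. Ray. On the measurement of polarization. *Econometrica* 62 (1994).
5. A. Flache, M. W. Macy. Why more contact may increase cultural polarization. arXiv:physics/0604196 (2006).
6. A. Flache et al. Models of social influence: towards the next frontiers. *Journal of Artificial Societies and Social Simulation* 20(4) (2017).
7. X. Chen, P. Tsaparas, J. Lijffijt, T. De Bie. Opinion dynamics with backfire effect and biased assimilation. arXiv:1903.11535 (2019).
8. E. Cornacchia, N. Singer, E. Abbe. Polarization in attraction-repulsion models. arXiv:2006.05251 (2020).
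9. D. Sabin-Miller, D. M. Abrams. When pull turns to shove: a continuous-time model for opinion dynamics. arXiv:2005.05478 (2020).
10. S. Watanabe, S. H. Strogatz. Constants of motion for superconducting Josephson arrays. *Physica D* 74 (1994).
11. S. A. Marvel, J. Kleinberg, R. D. Kleinberg, S. H. Strogatz. Continuous-time model of structural balance. *PNAS* 108 (2011).
12. T. E. Kouloukas, G. R. W. Quispel, P. Vanhaecke. Liouville integrability and superintegrability of a generalized Lotka-Volterra system and its Kahan discretization. arXiv:1601.05006 (2016).
13. A. Sarria, R. Saxton. Blow-up of solutions to the generalized inviscid Proudman–Johnson equation. *Journal of Mathematical Fluid Mechanics* 15 (2013).
14. A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer (2011).
15. L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS* (1990).
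16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963).

## Appendix A. Proofs

We use Hoeffding's inequality [16] in the following form. If $S$ is a sum of independent random variables with values in intervals of lengths $l_j$, then

$$\Pr\big(|S-\mathbb ES|\ge\epsilon\big)\le2\exp\Big(-2\epsilon^2\big/\textstyle\sum_jl_j^2\Big). \tag{13}$$

### A.1 Proof of Lemma 2

Let $\Lambda$ be a Lipschitz constant for $\phi_\gamma$ on $[-1,1]$, so that also $|\phi_\gamma|\le\Lambda$ there. Put $h_i^t=H_t(B_i^0)$ and $e_t=\max_i|B_i^t-h_i^t|$. Then $e_0=0$. Since the clamp is $1$-Lipschitz,

$$e_{t+1}\le(1+2\Lambda)e_t+\max_i|Z_i^t|,$$

where

$$Z_i^t=\sum_jW_{ij}\phi_\gamma(h_j^t-h_i^t)-\int\phi_\gamma\big(H_t(z)-h_i^t\big)\,\nu(dz).$$

Condition on $B_i^0$. The terms of the sum are then independent, and the $j$-th lies in an interval of length $2\Lambda W_{ij}$. Only the index $j=i$ contributes to the conditional mean of $Z_i^t$, which is therefore at most $\Lambda W_{ii}\le\Lambda\sigma_n$ in absolute value. By (13), for every $\epsilon>0$,

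$$\Pr\Big(\max_i|Z_i^t|\ge\epsilon+\Lambda\sigma_n\Big)\le2n\exp\Big(-\frac{\epsilon^2}{2\Lambda^2\sigma_n^2}\Big)\longrightarrow0 .$$

By induction on $t$, $e_t\to0$ in probability. ∎

### A.2 Proof of Lemma 3

Write $B=B^t$, $F=F_B(B)$ and $\Delta=B^{t+1}-B^t$. The function $x^2/2-\gamma|x|^3/3$ has derivative $\phi_\gamma$, and $\phi_\gamma'\le1$. Taylor's inequality and the oddness of $\phi_\gamma$ give

$$\mathcal E_\gamma(B+\Delta)\le\mathcal E_\gamma(B)-\mathbb E[F\Delta]+\tfrac12\mathbb E\Delta^2 .$$

The increment $\Delta$ lies between $0$ and $CF$, so $F\Delta\ge\Delta^2$. The energy therefore drops by at least $\frac12\mathbb E\Delta^2$ at each step. It is bounded below on configurations in $[0,1]$, so $\mathbb E|\Delta|\to0$ as $t\to\infty$.

Once $\mathcal E_\gamma\le-1/\gamma$, symmetrization gives

$$\mathbb E[BF]=\tfrac12\,\mathbb E\big[\gamma|B-\tilde B|^3-(B-\tilde B)^2\big]\ge-3\,\mathcal E_\gamma(B)\ge3/\gamma .$$

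Since $0\le B\le1$ and $\mathbb EF=0$, the positive and negative parts of $F$ satisfy $\mathbb EF_+=\mathbb EF_-\ge3/\gamma$.

An agent with $F>0$ has either $\Delta=CF$ or $B^{t+1}=1$. As $|F|\le\gamma$, it follows that

$$3/\gamma\le\mathbb EF_+\le C^{-1}\mathbb E|\Delta|+\gamma\,w\{B^{t+1}=1\}.$$

So $w\{B^{t+1}=1\}\ge2/\gamma^2$ for all large $t$. The same argument with $F_-$ applies to the belief $0$. ∎

### A.3 Proof of Lemma 4

Let $X^t$ be the free clique trajectory of strength $1$ from $\xi$. Put $r_t=r(X^t)$ and $A^t=a_{X^t}(X^t)$. By Th. 4(2), $r_t\to\infty$. By Prop. 1 and $V\le r^2$, whenever $Cr_t\ge1$ we have

$$CA^{t+1}\ge(CA^t)^2,\qquad 3Cr_{t+1}\le(3Cr_t)^2. \tag{14}$$

Choose $t_0$ such that $Cr_t\ge1$ for all $t\ge t_0$, and $Cr_{t_0}/2\ge(3Cr_{t_0})^{5/6}$. By (1), the set $P=\{A^{t_0}\ge r_{t_0}/2\}$ has positive weight. By (14) and induction, $CA^t\ge(3Cr_t)^{5/6}$ on $P$ for all $t\ge t_0$. Jensen's inequality then gives

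$$\mathbb E|X^t-\tilde X^t|^3\ge\mathbb E(A^t)^3\ge w(P)\,C^{-3}(3Cr_t)^{5/2}.$$

The quadratic part of the energy is at most $r_t^2/2$. Hence there is $\kappa>0$, depending only on $\xi$ and $C$, such that

$$\mathcal E_1(X^t)\le-\kappa\,r_t^{5/2}\qquad\text{for all large }t. \tag{15}$$

Let $b=\min(c,1-c)$, and take $\gamma\ge r_0/b$. Let $t_\gamma$ be the first $t$ with $r_{t+1}>b\gamma$. Up to time $t_\gamma$ the clamp is inactive, so the trajectory from $c+\xi/\gamma$ is $B^t=c+X^t/\gamma$.

As $\gamma\to\infty$ we have $t_\gamma\to\infty$. So for large $\gamma$, (14) gives $r_{t_\gamma}\ge(b\gamma/(3C))^{1/2}$. By (15),

$$\mathcal E_\gamma(B^{t_\gamma})=\gamma^{-2}\,\mathcal E_1(X^{t_\gamma})\le-\kappa\Big(\frac b{3C}\Big)^{5/4}\gamma^{-3/4}.$$

This is at most $-1/\gamma$ for all sufficiently large $\gamma$. ∎
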